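\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\rr}{\mathbf{r}}

\title{Pricing Equilibrium with a Budgeted Buyer\\ Beyond Additive and Submodular Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the pricing game of Borodin, Lev and Strangway~\cite{BLS16}, in which vendors with one item each and no production costs compete for a single buyer, who has a hard budget and breaks ties towards larger sets. Their main theorem says that if the valuation is additive and satisfies a \emph{relative valuation constraint}, then the game has exactly one pure Nash equilibrium (PNE), and it clears the market. We prove this for all gross substitutes valuations, and show that it holds for no larger class closed under minors and the addition of additive functions.

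For arbitrary monotone valuations we prove that a PNE exists for every budget, characterize the market clearing PNE, and show that the constraint guarantees one. Borodin et al.\ conjectured that for XOS valuations the constraint is both sufficient and necessary for market clearance. Sufficiency is a special case of our result, but necessity is false. Indeed, for an explicitly given XOS valuation it is NP-complete to decide whether a market clearing PNE exists, and NP-hard to approximate the budget needed for one within $n^{1-\epsilon}$, for any fixed $\epsilon>0$, where $n$ is the number of vendors.
\end{abstract}

\noindent\textbf{Keywords:} pricing, budget, Nash equilibrium, market clearing, gross substitutes, XOS

\section{Introduction}

A vendor who knows a customer well can raise its price until the customer is just willing to do without its item. If the customer has unlimited funds, this reasoning leads competing vendors to an equilibrium in which everything is sold, whatever the (monotone) valuation~\cite{BNL14}. A budget complicates matters. Once it is exhausted, a vendor can earn more only by pushing another item out of the customer's basket, so even vendors of unrelated items become rivals.

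Borodin, Lev and Strangway~\cite{BLS16} introduced this budgeted game and asked when it has a pure Nash equilibrium (PNE) that \emph{clears the market}, meaning that every item is sold at a positive price. Let $m_i$ be the value the buyer loses when item $i$ is removed from the set of all items, let $m=\min_i m_i$, and let $B$ be the budget. Their answer is the \emph{relative valuation constraint}:
\[
m>0\qquad\text{and}\qquad B>\sum_i (m_i-m).
\]
For additive valuations they prove that under this constraint the game has a unique PNE, which clears the market. For submodular valuations they show that the constraint still decides whether a market clearing PNE exists, but they do not exclude other equilibria. They conjecture that it also decides market clearance for XOS valuations, and they ask about valuations with complements and about whether a budget can rule out equilibrium altogether.

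We determine how far each part of their theorem extends. Uniqueness extends to gross substitutes, and the sufficiency of the constraint extends to all monotone valuations. Its necessity already fails for XOS valuations.

\subsection{Our Contributions}

We work in the model of~\cite{BLS16}: one buyer who breaks ties towards larger sets, $n$ vendors with one item each, and no production costs.

We start with uniqueness. For every gross substitutes valuation satisfying the constraint, the game has exactly one PNE, and it clears the market (Theorem~\ref{thm:gs}). Gross substitutes form the largest class with this property among classes closed under minors and the addition of additive functions (Theorem~\ref{thm:maximal}). The restriction to pure equilibria is needed even for three additive items (Example~\ref{ex:mixed}).

We then allow any monotone valuation. We characterize the PNE in which the buyer takes all items, some possibly for free (Theorem~\ref{thm:char}). Such a PNE exists for every budget, and under the constraint it can be chosen to clear the market (Theorem~\ref{thm:exist}). This settles the existence question in this model, and proves the sufficiency half of the XOS conjecture without using the XOS assumption. If one vendor has a production cost, existence can fail for a submodular buyer (Example~\ref{ex:cost}).

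Next we show that, when $m>0$, market clearance is governed by a threshold budget $B^*$ with
\[
\max_i\,(m_i-m)\;\le\; B^*\;\le\;\sum_i (m_i-m)
\]
(Theorem~\ref{thm:threshold}). The necessity half of the conjecture would place every XOS valuation at the upper bound. In fact, for any positive marginal values some XOS valuation attains the lower bound (Theorem~\ref{thm:xos}). The upper bound estimates $B^*$ within a factor of $n-1$, and for explicitly given XOS valuations a factor of $n^{1-\epsilon}$ is NP-hard to achieve. Deciding whether a market clearing PNE exists is NP-complete for these valuations (Theorem~\ref{thm:hard}).

Finally, we consider welfare, counting all consumed items. The price of stability is always $1$. Under the constraint the price of anarchy is $1$ for gross substitutes, while for submodular valuations on $n\ge3$ items its supremum is $n$ (Theorem~\ref{thm:welfare}).

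\subsection{Previous Work}

The gross substitutes condition is due to Kelso and Crawford~\cite{KC82}. Gul and Stacchetti~\cite{GS99} showed that it is a maximal domain for the existence of Walrasian equilibrium, and Theorem~\ref{thm:maximal} is a statement in the same spirit. We rely on the characterizations of the class by Fujishige and Yang~\cite{FY03} and by Reijnierse et al.~\cite{RGP02}.

The game without a budget was introduced by Babaioff, Nisan and Paes Leme~\cite{BNL14}. They prove existence for all monotone valuations, also with costs. They prove uniqueness of the vendors' utilities over pure equilibria for submodular valuations, and over mixed equilibria for gross substitutes with suitable tie-breaking. Their existence proof identifies the equilibria that sell everything with the Pareto-maximal points of a polytope. That polytope is the case $\lambda=0$ of our Definition~\ref{def:sat}, and Section~\ref{sec:monotone} builds on their idea. We shrink it by a uniform slack $\lambda$, as in the strong $\epsilon$-core of Shapley and Shubik~\cite{SS66}, and let the budget determine the slack.

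The closest work is~\cite{BLS16}. The model, the constraint and the market clearing prices for additive and submodular buyers all come from there. So does the deviation in which an unsold vendor replaces a sold one, which we combine with an exchange inequality to prove Theorem~\ref{thm:gs}.

Other work changes the market. Lev et al.~\cite{LOBR15} give each vendor several items, without budgets. Borodin and Rakheja~\cite{BR19} consider several submodular buyers, and treat budgets only in a restricted additive setting. Chaudhury et al.~\cite{CGHS26,CGSS26} study price competition for several budgeted buyers of divisible goods. Pure equilibria can fail to exist in each of these three settings.

\section{Preliminaries}

There is a set $N$ of $n\ge2$ vendors, and we identify each vendor with its item. Vendor $i$ posts a price $p_i\ge0$. We write $\p$ for the price vector, $p(S)=\sum_{i\in S}p_i$, and $x^+=\max\{x,0\}$. We abbreviate $S\cup\{i\}$ and $S\setminus\{i\}$ to $S+i$ and $S-i$.

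\subsection{The Buyer}

The buyer has a budget $B>0$ and a valuation $v:2^N\to\mathbb{R}_{\ge0}$. All valuations in this paper are monotone and have $v(\emptyset)=0$. A set $S$ is \emph{affordable} if $p(S)\le B$, and then its utility is $v(S)-p(S)$. The buyer consumes an affordable set $X_\p$ of greatest utility. As in~\cite{BLS16}, the buyer is \emph{maximal}: among such sets, one of largest size is chosen.

A valuation is \emph{additive} if $v(S)=\sum_{i\in S}v(\{i\})$. It is \emph{submodular} if $v(S+i)-v(S)\ge v(T+i)-v(T)$ whenever $S\subseteq T$ and $i\notin T$; it suffices to require this when $|T\setminus S|=1$. It is \emph{XOS} if it is the maximum of finitely many additive valuations, called clauses. It is \emph{gross substitutes} if the following holds for a buyer \emph{without} a budget: whenever a set is optimal and some prices rise, its items with unchanged prices all lie in some new optimal set. This is a property of $v$ alone. Additive valuations are gross substitutes, gross substitutes are submodular, and submodular valuations are XOS. Each of the following is equivalent to $v$ being gross substitutes.

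\begin{description}
\item[Exchange property \cite{FY03}.] For all $S,T\subseteq N$ and $s\in S\setminus T$, either $v(S)+v(T)\le v(S-s)+v(T+s)$, or some $j\in T\setminus S$ has $v(S)+v(T)\le v(S-s+j)+v(T+s-j)$.
\item[Triple property \cite{RGP02}.] The valuation is submodular, and for all $S$ and distinct $a,b,c\notin S$,
\[
v(S+a)+v(S+b+c)\le\max\{v(S+b)+v(S+a+c),\ v(S+c)+v(S+a+b)\}.
\]
\end{description}

We write $v_N(T)=v(N)-v(N\setminus T)$, which is monotone in $T$. The \emph{marginal values} are $m_i=v_N(\{i\})$, and $m=\min_i m_i$.

\subsection{Vendor Utility and Equilibrium}

Vendor $i$ earns $p_i$ if $i\in X_\p$, and $0$ otherwise. The vector $\p$ is a PNE if no vendor can earn more by changing only its own price. It is \emph{market clearing} if $X_\p=N$ and all prices are positive. In that case $0<p_i\le m_i$ for all $i$, so market clearance requires $m>0$.

\begin{definition}[\cite{BLS16}]
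The pair $(v,B)$ satisfies the \emph{relative valuation constraint} if $m>0$ and $B>\sum_{i\in N}(m_i-m)$.
\end{definition}

In~\cite{BLS16} the second inequality is written as $m_i>(\sum_{j\ne i}m_j-B)/(n-1)$ for all $i$. It implies $m>0$ when $\sum_i m_i\ge B$. We state $m>0$ separately in order to cover all budgets.

Define
\[
\lambda^*=\min\Big\{\lambda\ge0:\ \sum_{i\in N}(m_i-\lambda)^+\le B\Big\},\qquad p_i^*=(m_i-\lambda^*)^+ .
\]
The sum is continuous in $\lambda$, and strictly decreasing as long as it is positive. Hence the constraint holds if and only if $\lambda^*<m$, that is, if and only if every $p_i^*$ is positive.

We will often use the following observation. Suppose vendor $j$ changes its price, and afterwards some affordable set has strictly greater utility than $X_\p$ had before. Then $j$ is sold, because the sets without $j$ are unaffected by the change.

\section{Gross Substitutes Valuations}\label{sec:gs}

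\subsection{A Unique PNE}

Our first theorem extends Theorems 1 and 2 of~\cite{BLS16} from additive valuations to gross substitutes.

\begin{theorem}\label{thm:gs}
Let $v$ be gross substitutes. If $(v,B)$ satisfies the relative valuation constraint, then $\p^*$ is the only PNE of the game, and it is market clearing. Otherwise no PNE is market clearing.
\end{theorem}

The proof rests on a lemma which bounds the loss from replacing a consumed item by a suitable unconsumed one.

\begin{lemma}\label{lem:swap}
Let $v$ be gross substitutes, $X\subsetneq N$ and $s\in X$. Then some $j\notin X$ satisfies
\[
v(X)-v(X-s+j)\le m_s-m_j .
\]
\end{lemma}

\begin{proof}
Apply the exchange property to $S=X$ and $T=N-s$, noting that $T\setminus S=N\setminus X$. Its second alternative gives $j\notin X$ with $v(X)+v(N-s)\le v(X-s+j)+v(N-j)$, which is the claim. Its first alternative gives $v(X)-v(X-s)\le m_s$. In that case take any $j\notin X$. By submodularity $v(X-s+j)-v(X-s)\ge m_j$, and subtracting gives the claim.
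\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gs}]
We treat separately the equilibria in which all items are consumed and those in which some are not.

\textbf{Equilibria with $X_\p=N$.} For every submodular valuation, $\p^*$ is such an equilibrium and is the only one. This is Corollary~\ref{cor:sub} below, whose proof does not use this section. All prices in $\p^*$ are positive exactly when the constraint holds.

\textbf{Equilibria with $X_\p\ne N$.} It remains to exclude these under the constraint. Suppose $\p$ is a PNE and $X=X_\p\neq N$.

First, $p(X)=B$. Otherwise a vendor $j\notin X$ could ask a positive price $\epsilon<\min\{B-p(X),m\}$. The set $X+j$ would be affordable and, by submodularity, better than $X$ by at least $m_j-\epsilon>0$. So $j$ would be sold and would gain.

Next, $p_s\le m_s-m$ for every $s\in X$. Suppose instead that $p_s>m_s-m$, so in particular $p_s>0$. Take $j$ from Lemma~\ref{lem:swap}, and let it ask a positive price $\epsilon<p_s-(m_s-m)$. Since $\epsilon<p_s$, the set $X-s+j$ is affordable. Its utility exceeds that of $X$ by
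\[
p_s-\epsilon-\big(v(X)-v(X-s+j)\big)\ \ge\ p_s-\epsilon-(m_s-m)\ >\ 0 ,
\]
so again $j$ gains.

Together these give $B=p(X)\le\sum_{s\in X}(m_s-m)\le\sum_{i\in N}(m_i-m)$, contradicting the constraint.
\end{proof}

\subsection{The Limits of Uniqueness}

A \emph{minor} of $v$ is a valuation $u(T)=v(S\cup T)-v(S)$ on a set of items $M\subseteq N\setminus S$. It describes the same buyer when the items of $S$ are already owned and only the vendors in $M$ are present. By the triple property, gross substitutes are closed under taking minors and under adding additive valuations.

\begin{theorem}\label{thm:maximal}
If $v$ is not gross substitutes, then there are a minor $u$ of $v$ on two or three items, an additive valuation $f$ and a budget $B$ such that $(u+f,B)$ satisfies the relative valuation constraint and has more than one PNE. Thus gross substitutes form the largest class, closed under these two operations, on which the constraint implies a unique PNE.
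\end{theorem}

\begin{proof}
The triple property can fail in two ways. We omit braces around small sets.

\textbf{Case 1: $v$ is not submodular.} Some minor $u$ on two items has $u(ab)>u(a)+u(b)$. Take $f=0$ and $u(a)+u(b)<B<u(ab)$. Both marginal values are positive and they differ by $|u(a)-u(b)|<B$, so the constraint holds. Choose any of the infinitely many vectors with $p_a>u(a)$, $p_b>u(b)$ and $p_a+p_b=B$. The buyer takes both items. If a vendor raises its price, the pair is unaffordable and each single item has negative utility, so nothing is sold. Each of these vectors is therefore a PNE.

\textbf{Case 2: the inequality fails.} Some minor $u$ on three items has
\[
u(a)+u(bc)>\max\{u(b)+u(ac),\ u(c)+u(ab)\}.
\]
Choose an additive $f$ so that the three marginal values of $w=u+f$ are equal and positive. Then $w$ satisfies the constraint for every budget, and $w(ab)=w(ac)=w(bc)$. Adding $f$ preserves the displayed inequality, so $w(a)>\max\{w(b),w(c)\}$.

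Take $0<B<w(a)-\max\{w(b),w(c)\}$ and $(p_a,p_b,p_c)=(B,2B,2B)$. The buyer takes only $a$, which earns the whole budget. At any positive price, $b$ is affordable only on its own, and then its utility is below $w(b)<w(a)-B$. The same holds for $c$. So this is a PNE that does not clear the market. Theorem~\ref{thm:exist} below, whose proof does not use this section, supplies another PNE that does.
\end{proof}

Without a budget, and with suitable tie-breaking, gross substitutes determine the vendors' utilities even in mixed equilibria~\cite[Theorem 13]{BNL14}. Theorem~\ref{thm:gs} has no such extension.

\begin{example}\label{ex:mixed}
Let $v$ be additive with values $(146,\,102,\,100.5)$ and let $B=48$. The constraint holds, since $45.5+1.5<48$, and $\p^*=(45\frac56,\,1\frac56,\,\frac13)$. Let the vendors randomize independently:
\[
p_1=\begin{cases}45&\text{w.p. }5/9\\46&\text{w.p. }4/9\end{cases}\qquad
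p_2=\begin{cases}2&\text{w.p. }18/23\\45&\text{w.p. }5/23\end{cases}\qquad
p_3=\begin{cases}1&\text{w.p. }9/10\\3&\text{w.p. }1/10.\end{cases}
\]
When no price exceeds $48$, the buyer takes all three items if possible, otherwise the best affordable pair, and otherwise the best single item. The consumed sets are as follows.
\[
\begin{array}{c|cccc}
(p_2,p_3)&(2,1)&(2,3)&(45,1)&(45,3)\\\hline
p_1=45&\{1,2,3\}&\{1,2\}&\{1,3\}&\{1,3\}\\
p_1=46&\{1,2\}&\{1,2\}&\{1,3\}&\{2,3\}
\end{array}
\]
So vendors $1$, $2$ and $3$ earn $45$, $2$ and $\frac{15}{23}$ in expectation, at either of their two prices. Given the other prices, let $t_i$ be the highest price at which $i$ belongs to some optimal affordable set:
\[
\begin{array}{c|c}(p_2,p_3)&t_1\\\hline(45,3)&45\\(2,1)&46\\(2,3)&46\\(45,1)&47\end{array}\qquad
\begin{array}{c|c}(p_1,p_3)&t_2\\\hline(46,1)&2\\(45,1)&2.5\\(45,3)&3\\(46,3)&45\end{array}\qquad
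\begin{array}{c|c}(p_1,p_2)&t_3\\\hline(46,2)&0.5\\(45,2)&1\\(45,45)&3\\(46,45)&3\end{array}
\]
A price $x$ earns at most $x\Pr[t_i\ge x]$, which is maximized at one of the values of $t_i$. At these values it equals $45,\,45,\,\frac{423}{46}$ for vendor 1, then $2,\,\frac32,\,\frac3{10},\,2$ for vendor 2, and $\frac12,\,\frac{15}{23},\,\frac{15}{23}$ for vendor 3. Hence this is a mixed equilibrium, and its utilities differ from $\p^*$.
\end{example}

\section{Monotone Valuation Functions}\label{sec:monotone}

We now assume only monotonicity. In the market clearing equilibria of~\cite{BLS16}, dropping any single item costs the buyer the same amount of utility. They observe that such prices need not be an equilibrium for XOS valuations. The reason is that the buyer may prefer to drop several items together. We therefore consider, for each set $T$, the \emph{loss}
\[
\sigma(T)=v_N(T)-p(T).
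\]
If $N$ is affordable and has utility $U$, then $N\setminus T$ has utility $U-\sigma(T)$.

\subsection{PNE in Which Every Item Is Consumed}

\begin{definition}\label{def:sat}
Let $\lambda\ge0$. A price vector $\p$ is \emph{$\lambda$-feasible} if $p(T)\le(v_N(T)-\lambda)^+$ for all $T\subseteq N$. A set for which equality holds is \emph{tight}. A $\lambda$-feasible vector is \emph{$\lambda$-saturated} if every vendor lies in a tight set.
\end{definition}

\begin{theorem}\label{thm:char}
Let $v$ be monotone. A vector $\p$ is a PNE with $X_\p=N$ if and only if it is $\lambda$-saturated for some $\lambda\ge0$ such that
\begin{equation}\label{eq:budget}
p(N)\le B,\quad\text{with equality if }\lambda>0.
\end{equation}
\end{theorem}

\begin{proof}
Let $U=v(N)-p(N)$. Losses are always computed at $\p$.

\textbf{Sufficiency.} Feasibility gives $\sigma(T)\ge0$ for all $T$, and $\sigma(T)\ge\lambda$ whenever $p(T)>0$. So $N$ is affordable and optimal, and the maximal buyer takes it. No vendor gains by lowering its price.

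Suppose $i$ raises its price by $\epsilon>0$. A tight set $T\ni i$ has $\sigma(T)=\min\{v_N(T),\lambda\}\le\lambda$. Thus $N\setminus T$ omits $i$, is affordable, and has utility at least $U-\lambda$. Now let $N\setminus T'$ be any set that contains $i$ and is affordable after the raise. If $\lambda>0$, then $p(N)=B$ forces $p(T')\ge\epsilon$, and so $\sigma(T')\ge\lambda$. If $\lambda=0$, then $\sigma(T')\ge\lambda$ holds as well. The new utility of $N\setminus T'$ is therefore $U-\sigma(T')-\epsilon<U-\lambda$, and $i$ is not sold.

\textbf{Necessity.} Let $\p$ be a PNE with $X_\p=N$. Then $p(N)\le B$ and all losses are nonnegative. If $p(N)<B$, put $T_0=\emptyset$. If $p(N)=B$, let $T_0$ minimize $\sigma$ among the sets of positive price. Put $\lambda=\sigma(T_0)$. In both cases \eqref{eq:budget} holds, $p(N\setminus T_0)<B$, and every set of positive price has loss at least $\lambda$. The last fact shows that $\p$ is $\lambda$-feasible.

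Suppose $i$ lies in no tight set. Every $T\ni i$ then has $0\le p(T)<(v_N(T)-\lambda)^+$, and hence $\sigma(T)>\lambda$. So $i\notin T_0$, and $N\setminus T_0$ is strictly better than every set that omits $i$. It also costs strictly less than $B$. Both facts survive a small increase in $p_i$, so $i$ gains from such an increase, a contradiction.
\end{proof}

For submodular valuations we recover the prices of~\cite{BNL14} and~\cite{BLS16}, and also cover the case in which the constraint fails.

\begin{corollary}\label{cor:sub}
If $v$ is submodular, then $\p^*$ is a PNE in which all items are consumed, and it is the only one.
\end{corollary}

\begin{proof}
Removing the items of $T$ one at a time shows that $v_N(T)\ge\sum_{i\in T}m_i$. Hence for all $\lambda\ge0$,
\[
\sum_{i\in T}(m_i-\lambda)^+\le\Big(\sum_{i\in T}m_i-\lambda\Big)^+\le(v_N(T)-\lambda)^+ .
\]
So the vector with entries $(m_i-\lambda)^+$ is $\lambda$-feasible, and all singletons are tight for it. Any other $\lambda$-feasible vector lies below it, strictly in some coordinate $i$, and then $i$ is in no tight set. It is thus the only $\lambda$-saturated vector. It satisfies~\eqref{eq:budget} exactly when $\lambda=\lambda^*$.
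\end{proof}

\subsection{Existence of a PNE}

In general $\p^*$ is not an equilibrium, but all vendors can be given a fixed share of it at once.

\begin{theorem}\label{thm:exist}
For every monotone valuation and every budget there is a PNE $\p$ with $X_\p=N$ and $p_i\ge p_i^*/n$ for all $i$. In particular, under the relative valuation constraint there is a market clearing PNE.
\end{theorem}

There may be many $\lambda$-saturated vectors, with different totals. To meet the budget we select one continuously in $\lambda$. Given a $\lambda$-feasible vector $\rr$, start from $\q=\rr$ and, for $i=1,\dots,n$ in turn, increase $q_i$ by
\[
\min_{T\ni i}\big[(v_N(T)-\lambda)^+-q(T)\big].
\]
Call the result $\q(\rr,\lambda)$. Step $i$ preserves feasibility and leaves $i$ in a tight set. That set stays tight, since prices never fall. So $\q(\rr,\lambda)$ is $\lambda$-saturated and at least $\rr$, and it equals $\rr$ if $\rr$ is already $\lambda$-saturated.

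\begin{lemma}\label{lem:lift}
If $\rr$ is $\lambda_0$-saturated and $r(N)\le B$, then there is a PNE $\p\ge\rr$ with $X_\p=N$.
\end{lemma}

\begin{proof}
The vector $\rr$ is $\lambda$-feasible for every $\lambda\in[0,\lambda_0]$. On this interval let $\Phi(\lambda)$ be the sum of the entries of $\q(\rr,\lambda)$. By induction on $i$, the increase in step $i$ is a minimum of finitely many continuous functions of $\lambda$. So $\Phi$ is continuous. Also $\Phi(\lambda_0)=r(N)\le B$.

If $\Phi(0)\le B$, take $\lambda=0$. Otherwise the intermediate value theorem gives $\lambda\in(0,\lambda_0]$ with $\Phi(\lambda)=B$. In either case $\p=\q(\rr,\lambda)$ satisfies the conditions of Theorem~\ref{thm:char}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
The vector $\p^*/n$ is $\lambda^*$-feasible, since for nonempty $T$ the monotonicity of $v_N$ gives
\[
\frac{p^*(T)}{n}\le\max_{i\in T}(m_i-\lambda^*)^+\le(v_N(T)-\lambda^*)^+ .
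\]
Let $\rr=\q(\p^*/n,\lambda^*)$, which is $\lambda^*$-saturated. Feasibility on singletons gives $\rr\le\p^*$, so $r(N)\le B$. Lemma~\ref{lem:lift} yields a PNE $\p\ge\rr\ge\p^*/n$ with $X_\p=N$. Under the constraint every $p^*_i$ is positive, and so $\p$ clears the market.
\end{proof}

Thus a budget alone never destroys equilibrium, and by~\cite{BNL14} neither do production costs alone. The two together can.

\begin{example}\label{ex:cost}
Let $B=6$, and let three items have the submodular valuation
\[
v(1)=v(2)=20,\quad v(3)=11,\quad v(12)=30,\quad v(23)=21,\quad v(13)=v(123)=31 .
\]
Vendor 3 pays a cost of $2$ if its item is sold. Suppose $\p$ is a PNE, and let $X=X_\p$. If $3\in X$ then $p_3\ge2$, since otherwise vendor 3 would rather not sell. Item 3 adds only $1$ to a set containing item 2, so $X$ does not contain both. The remaining cases also lead to contradictions.
\begin{itemize}
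\item If $X=\emptyset$ or $X=\{3\}$, vendor 1 gains by asking $1$.
\item If $X=\{1\}$ or $X=\{2\}$, the other of these two vendors gains. It asks a small price if some of the budget is left, and asks $5$ otherwise.
\item If $X=\{1,3\}$, the utility is at most $29-p_1$. Vendor 2 gains by asking $\frac12$, which makes $\{1,2\}$ affordable with utility $29.5-p_1$.
\item If $X=\{1,2\}$, the utility is at least $24$, while sets without item 1 are worth at most $21$. So $p_1+p_2=6$, or else vendor 1 would raise its price. If $p_2>2$, vendor 3 gains by asking $p_2$, which gives $\{1,3\}$ utility $25$. So $p_2\le2$ and $p_1\ge4$. The set $\{1,3\}$ must be unaffordable, as it would otherwise beat $X$. Hence every affordable set without item 2 has utility at most $16$. Vendor 2 gains by asking $3$, which gives $\{2\}$ utility $17$.
\end{itemize}
The game therefore has no PNE.
\end{example}

\section{A Complete Characterization of Market Clearance}

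When all prices are positive, the positive parts in Definition~\ref{def:sat} can be dropped for nonempty sets. Theorem~\ref{thm:char} then takes the following form.

\begin{corollary}\label{cor:clear}
Let $v$ be monotone. A vector $\p$ of positive prices is a market clearing PNE if and only if some $\lambda\ge0$ satisfies~\eqref{eq:budget} and
\begin{equation}\label{eq:equal}
\min_{T\ni i}\sigma(T)=\lambda\qquad\text{for every }i\in N .
\end{equation}
\end{corollary}

So the quantity that is equal across vendors is the loss from the cheapest way of dropping each one. Taking $T=\{i\}$ shows that $\lambda\le m_i-p_i$ for all $i$, and hence $\lambda<m$.

\begin{theorem}\label{thm:threshold}
Let $v$ be monotone with $m>0$. There is a number $B^*$ such that a market clearing PNE exists for every budget $B>B^*$ and for no budget $B<B^*$. It satisfies
\[
\max_{i}\,(m_i-m)\le B^*\le\sum_{i}(m_i-m).
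\]
\end{theorem}

\begin{proof}
Let $B^*$ be the infimum of the budgets that admit a market clearing PNE. Theorem~\ref{thm:exist} gives the upper bound. Let $\p$ be a market clearing PNE for a budget $B$, with $\lambda$ as in Corollary~\ref{cor:clear}. Being $\lambda$-saturated does not depend on the budget. So for every larger budget, Lemma~\ref{lem:lift} gives a market clearing PNE with prices at least $\p$.

For the lower bound, fix $i$ and let $T\ni i$ attain the minimum in~\eqref{eq:equal}. Then $m_i-m<v_N(T)-\lambda=p(T)\le B$.
\end{proof}

By Corollary~\ref{cor:sub}, submodular valuations attain the upper bound. For any monotone valuation with $m>0$ the upper bound is at most $(n-1)B^*$, because one of its terms is zero.

\subsection{When the Valuation Is XOS}

Three items and two clauses suffice to refute the necessity of the constraint.

\begin{example}
Let $v$ have the clauses $(1,2,2)$ and $(3,0,0)$. The marginal values are $(1,2,2)$, so the constraint requires $B>2$. Take $B=\frac32$ and $\p=(\frac14,\frac58,\frac58)$, so that $p(N)=B$. Then $\sigma(\{1\})=\sigma(\{2,3\})=\frac34$, and every other nonempty set has loss at least $\frac{11}8$. By Corollary~\ref{cor:clear}, $\p$ is a market clearing PNE.
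\end{example}

More generally, XOS valuations can impose an arbitrary system of packing constraints on the prices.

\begin{lemma}\label{lem:gadget}
Let $\mathcal E$ be a family of nonempty proper subsets of $N$ that covers $N$, with a number $d_E>0$ for each $E\in\mathcal E$. There is an XOS valuation with $|\mathcal E|+1$ clauses and marginal values $m_i=\min_{E\ni i}d_E$ for which, given positive prices and $\lambda\ge0$, condition~\eqref{eq:equal} is equivalent to
\begin{equation}\label{eq:pack}
p(E)\le d_E-\lambda\ \text{ for all }E\in\mathcal E,\ \text{ and each vendor lies in some $E$ with equality.}
\end{equation}
For rational $d_E$ the clauses can be computed in polynomial time.
\end{lemma}

\begin{proof}
Let $D=\max_E d_E$ and $H=(n+1)D$. One clause values every item at $H$. For each $E$, a clause $f_E$ values the items of $E$ at $0$ and every other item at $(nH-d_E)/(n-|E|)$, which is at least $H$. Then $f_E(N)=nH-d_E$ and $v(N)=nH$, so
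\[
v_N(T)=\min\Big\{|T|H,\ \min_{E\in\mathcal E}\big(d_E+f_E(T)\big)\Big\}.
\]
If a nonempty $T$ is contained in a member of $\mathcal E$, this gives $v_N(T)=\min_{E\supseteq T}d_E$. Otherwise it gives $v_N(T)\ge H$. In particular the marginal values are as stated.

Each of \eqref{eq:equal} and \eqref{eq:pack} implies that all prices are at most $D$. It is therefore enough to show, for such prices and every $i$, that
\[
\min_{T\ni i}\sigma(T)=\min_{E\ni i}\big(d_E-p(E)\big).
\]
The left side is at most the right side because $v_N(E)\le d_E$. Conversely, let $T\ni i$. If $v_N(T)=d_E$ for some $E\supseteq T$, then $\sigma(T)\ge d_E-p(E)$. Otherwise $\sigma(T)\ge H-nD=D$, which is also at least the right side.
\end{proof}

\begin{theorem}\label{thm:xos}
For any numbers $0<m_1\le\dots\le m_n$ there is an XOS valuation with these marginal values and $B^*=m_n-m_1$.
\end{theorem}

\begin{proof}
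If $n=2$ or $m_1=m_n$, the two bounds of Theorem~\ref{thm:threshold} coincide and the additive valuation will do. Otherwise apply Lemma~\ref{lem:gadget} to the singletons, with $d_{\{i\}}=m_i$, together with the set $N-1$, with $d_{N-1}=m_n$. For small $\eta>0$ put
\[
\lambda=m_1-\eta,\qquad p_1=\dots=p_{n-1}=\eta,\qquad p_n=m_n-\lambda-(n-2)\eta .
\]
These numbers are positive, and \eqref{eq:pack} holds with equality on $\{1\}$ and $N-1$. So $\p$ is a market clearing PNE for the budget $p(N)=m_n-m_1+2\eta$. Letting $\eta\to0$ gives $B^*\le m_n-m_1$, and Theorem~\ref{thm:threshold} gives the reverse inequality.
\end{proof}

One might hope to replace the constraint by another easily tested condition. The next theorem excludes this unless $\mathrm P=\mathrm{NP}$. Its proof is a fractional version of the gap reductions for the smallest maximal independent set~\cite{Hal93,Irv91}.

\begin{theorem}\label{thm:hard}
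Let an XOS valuation be given by a list of clauses with rational entries. Deciding whether a given rational budget admits a market clearing PNE is NP-complete. For every fixed $\epsilon\in(0,1)$, approximating $B^*$ within a factor of $n^{1-\epsilon}$ is NP-hard. Both hardness results hold when all marginal values are $1$ or $2$.
\end{theorem}

\begin{proof}
\textbf{Membership in NP.} Given $(\p,\lambda)$, the conditions of Corollary~\ref{cor:clear} can be tested in polynomial time, because
\[
\min_{T\ni i}\sigma(T)=v(N)-p(N)-\max_{f}\sum_{j\ne i}\big(f(\{j\})-p_j\big)^+,
\]
where $f$ ranges over the clauses. We must show that if a solution exists, then one of polynomial length does. Fix a solution, sets $T_i$ attaining the minima in~\eqref{eq:equal}, and one of the equations $\lambda=0$ and $p(N)=B$ that the solution satisfies. Consider the polytope in the variables $(\p,\lambda,\eta)$ defined by that equation and by
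\[
0\le\eta\le p_i,\quad \sigma(T_i)=\lambda\quad(i\in N),\qquad \sigma(T)\ge\lambda\quad(T\ne\emptyset),\qquad \lambda\ge0,\qquad p(N)\le B .
\]
A vertex maximizing $\eta$ has $\eta>0$, so it gives a solution. It is determined by $n+2$ linear equations whose coefficients have polynomial length, and so it has polynomial length.

\textbf{Hardness.} Let $\varphi$ be a 3-CNF formula with $k$ variables and $h\ge1$ disjunctions, and let $R$ be a positive integer. Create a vendor $0$, a vendor for each of the $2k$ literals, and $R$ vendors, called copies, for each disjunction. Thus $n=1+2k+Rh$. Apply Lemma~\ref{lem:gadget} to the following sets:
\begin{itemize}
\item $\{0\}$, with $d_E=1$;
\item $\{x,\neg x\}$ for each variable $x$, with $d_E=2$;
\item $\{\ell,c\}$ for each copy $c$ of a disjunction and each literal $\ell$ in it, with $d_E=2$.
\end{itemize}
Vendor $0$ has marginal value $1$, and all others have marginal value $2$.

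Suppose $\varphi$ has a satisfying assignment. Let $\lambda=p_0=\frac12$ and $\eta=1/(2Rh)$. Price the true literals at $\frac32-\eta$, and the false literals and all copies at $\eta$. Every pair in the family costs at most $\frac32$, with equality if it contains a true literal. Every literal and every copy lies in such a pair, so \eqref{eq:pack} holds. Hence the budget $p(N)=(3k+2)/2$ admits a market clearing PNE.

Suppose $\varphi$ is unsatisfiable, and let $\p$ be a market clearing PNE for some budget $B$, with $\lambda$ as in Corollary~\ref{cor:clear}. Since $\lambda<m=1$, the number $\theta=2-\lambda$ exceeds $1$. By \eqref{eq:pack}, each variable has a literal priced at most $\theta/2$. Choose the assignment that makes one such literal of each variable false. Some disjunction then has only false literals. Each of its $R$ copies forms a pair of price $\theta$ with one of these literals, and so costs at least $\theta/2>\frac12$. Hence $B\ge p(N)>R/2$.

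Taking $R=3k+2$ and $B=(3k+2)/2$ proves that the decision problem is NP-hard. For approximation, let $s=3k+2+h$ and $R=s^{\lceil3/\epsilon\rceil}$, which is polynomial in the size of $\varphi$. We have $B^*\le(3k+2)/2$ if $\varphi$ is satisfiable, and $B^*\ge R/2$ otherwise. Since $R\le n\le sR$, the ratio of these bounds is at least $R/s\ge n/s^2>n^{1-\epsilon}$.
\end{proof}

\section{Social Welfare}

The welfare at prices $\p$ is $v(X_\p)$, and we assume $v(N)>0$. The price of anarchy (PoA) is the ratio of $v(N)$ to the welfare of the worst PNE. The price of stability (PoS) is its ratio to the welfare of the best PNE.

\begin{theorem}\label{thm:welfare}
The PoS is $1$ for every monotone valuation and every budget. Under the relative valuation constraint, the PoA is $1$ for gross substitutes, while its supremum over submodular valuations on $n\ge3$ items is exactly $n$.
\end{theorem}

\begin{proof}
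The first two claims follow from Theorems~\ref{thm:exist} and~\ref{thm:gs}.

The upper bound of $n$ uses the argument of~\cite[Theorem 5]{BLS16}. Suppose that $v(\{i\})>v(X_\p)$ at a PNE. Then $i$ is unsold. It gains by asking $p(X_\p)$ if this is positive, and a small positive price otherwise. So every PNE has $v(X_\p)\ge\max_i v(\{i\})\ge v(N)/n$.

For the lower bound, let $f$ be additive with values $(2,1,\dots,1)$, let $V>0$, and put
\[
v(S)=V|S|+\min\{2,f(S)\},\qquad B=\tfrac12 .
\]
This valuation is submodular. As $n\ge3$, all marginal values equal $V$, so the constraint holds. At $\p=(\frac12,1,\dots,1)$ the buyer takes item 1, with utility $V+\frac32$, and vendor 1 earns the whole budget. Any other vendor asking a positive price is affordable only on its own, with utility below $V+1$. So $\p$ is a PNE, and $v(N)/v(X_\p)=(nV+2)/(V+2)$, which tends to $n$ as $V\to\infty$.
\end{proof}

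Borodin et al.\ exclude free items from the welfare. Under that convention they show that the ratio between the best and the worst PNE can approach $n-2$, already for additive valuations. In our construction neither $\p$ nor $\p^*$ has a free item, so for submodular valuations it raises this lower bound to $n$. Under their convention, Theorem~\ref{thm:exist} still gives a PoS of $1$ whenever the constraint holds.

\section{Conclusion and Future Work}

The relative valuation constraint has three separate consequences. It guarantees a market clearing PNE for every monotone valuation. It characterizes market clearance for submodular valuations, though not for XOS valuations, where the question is NP-complete. And it makes the PNE unique for gross substitutes, but for no larger class closed under minors and the addition of additive functions.

Several questions remain. We have not described the equilibria that leave items unsold. Example~\ref{ex:mixed} raises the question of which stronger conditions on the budget make the mixed equilibrium unique. The valuation in Example~\ref{ex:cost} is not gross substitutes, and we do not know whether a PNE always exists for a budgeted gross substitutes buyer when production is costly. Finally, our proofs use the fact that a deviation changes a single price, so vendors with several items would need a different argument.

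\end{document}
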